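# Regret Optimal Best Arm Identification with Revocable Commitments: Exact Limits and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ying showed that a Gaussian bandit algorithm whose regret is within $\log^cT$ of the Lai–Robbins value needs $\Omega(\log^{2-c}T)$ rounds to commit to an arm when the gap is unknown. We determine how much of this time is due to the commitment being irrevocable. We allow $k$ revocations and measure the expected time of the last commitment. With $L=\log T$ and $0<c<2/3$, the optimal time is $\sum_a2L/\Delta_a^2$ plus a delay of order $L^{2-2c}\log^{(k)}L$, where $\log^{(k)}$ is the $k$-fold logarithm. We find the exact local minimax constant of the delay for every fixed $k\ge1$ and any number of arms. With unlimited revocations, the commitment time is the time at which exploration ends, and the optimal delay is $\Theta(L^{2-2c})$. Without any regret constraint, it is $\Theta(L^{2/3})$. In particular, one revocation, used with vanishing probability, allows optimal regret with commitment in $\mathcal O(\log T)$ rounds. This is known to be impossible without revocation.

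## 1 Introduction

In many uses of multi-armed bandits, the experiment has to end with one treatment or product being adopted. Zhang and Ying (2023) formalized this as *Regret Optimal Best Arm Identification* (ROBAI). The agent must attain the regret bound of Lai and Robbins (1985), err with probability $\mathcal O(1/T)$, and commit to an arm as early as possible. When the gaps are unknown, their algorithm EOCP-UG commits in $\mathcal O(\log^2T)$ rounds, with regret at most $\mathcal O(\sqrt{\log T})$ above the Lai–Robbins value. They also show that an excess of $\log^cT$ forces a commitment time of $\Omega(\log^{2-c}T)$.

**Revocable Commitment:** A commitment in ROBAI does two things: it ends exploration, and it promises that exploration will never resume. These can be separated. An approved drug is the only one prescribed, but its outcomes are still recorded and it can be recalled. We therefore allow the agent to revoke a commitment at most $k$ times, and we charge it for every round up to its *last* commitment. The case $k=0$ is ROBAI. For $k=\infty$, the charge is the time of the last switch between arms. This case measures how much of the late exploration that Zhang and Ying call over-exploration is unavoidable.

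**Connection to Best Arm Identification:** With two arms and an unknown gap $\Delta$, an irrevocable decision at error level $1/T$ takes $(8-o(1))\log T/\Delta^2$ rounds (Kaufmann et al., 2016). It takes $\omega(\log T)$ rounds if the regret must also be optimal (Yang et al., 2026). Both bounds include the samples needed to confirm the mean of the *best* arm. An agent that can revoke may collect those samples after committing. We show that it can commit in $(2+o(1))\log T/\Delta^2$ rounds with optimal regret.

**Our Contributions:** We prove a lower bound on the commitment time for every number $k\ge1$ of revocations. We match it with an algorithm called *Commit, Then Audit* (CTA). Table 1 summarizes the results. The first revocation changes the exponent $2-c$ to $2-2c$, at the price of a factor $\log L$. Each further revocation replaces that factor by its logarithm. We also determine the earliest possible commitment to second order, and show that it is compatible with regret optimality.

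| Revocations | Commitment time | Status |
|---|---|---|
| $0$ | $\mathcal O(L^2)$, for $c=1/2$ | upper bound (Zhang and Ying) |
| $0$ | $\Omega(L^{2-c})$ | lower bound, two arms (Zhang and Ying) |
| $1$ | $\frac H2L+(c+o(1))H^2L^{2-2c}\log L$ | optimal (this paper) |
| fixed $k\ge2$ | $\frac H2L+(\frac23+o(1))H^2L^{2-2c}\log^{(k)}L$ | optimal (this paper) |
| $\infty$ | $\frac H2L+\Theta(H^2L^{2-2c})$ | optimal (this paper) |

*Table 1: Commitment time when the regret may exceed the Lai–Robbins value by $L^c$, for $0<c<2/3$. Here $L=\log T$ and $H=\sum_{a\ne a^*}4/\Delta_a^2$. Optimality is in the local minimax sense of Section 4.3.*

## 2 Preliminaries

**Gaussian Bandits:** There are $A\ge2$ arms and $T$ rounds, and $T$ is known. Arm $a$ gives independent $\mathcal N(\mu_a,1)$ rewards. The instance $\boldsymbol\mu\in[0,1]^A$ has a unique best arm $a^*$, gaps $\Delta_a=\mu_{a^*}-\mu_a$, and smallest positive gap $\Delta_{\min}$. We write $N_a(t)$ for the number of pulls of $a$ in the first $t$ rounds. The history $\mathcal F_t$ includes the agent's random seed. Throughout, $\Phi$ is the standard normal distribution function and

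$$L=\log T,\qquad H=\sum_{a\ne a^*}\frac4{\Delta_a^2},\qquad G=\sum_{a\ne a^*}\frac4{\Delta_a^3}.$$

Limits are taken as $T\to\infty$ with $A$ fixed. The letter $C$ denotes absolute constants.

**Commitment:** Between rounds, the agent may revoke its current commitment, and it may commit to an arm if it is uncommitted. While committed, it must pull that arm. It may revoke at most $k$ times on every sample path, and it must be committed in round $T$. Let $T_{\rm c}\le T-1$ be the number of rounds before the last commitment, and let $\hat a$ be the arm of that commitment.

For $k\ge1$, $T_{\rm c}$ need not be a stopping time. Any bandit algorithm fits the case $k=\infty$ by revoking whenever it switches arms. Then $T_{\rm c}$ is the last round in which it pulls an arm other than its final one.

**Violation and Delay:** We measure regret and commitment time from their Lai–Robbins values:

$$\mathsf{Vio}_{\boldsymbol\mu}=\sum_{a\ne a^*}\Delta_a\mathbb E_{\boldsymbol\mu}N_a(T)-\sum_{a\ne a^*}\frac{2L}{\Delta_a},\qquad \mathsf{Del}_{\boldsymbol\mu}=\mathbb E_{\boldsymbol\mu}T_{\rm c}-\sum_{a\ne a^*}\frac{2L}{\Delta_a^2}.$$

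**Confidence:** An algorithm is *reliable* if there are constants $C_0,q\ge0$ such that, for all large $T$,

$$\mathbb P_{\boldsymbol\mu}(\hat a\ne a^*)\le\frac{C_0}{\Delta_{\min}^q\,T}\qquad\text{for every }\boldsymbol\mu\text{ with }\Delta_{\min}\ge1/L.\tag{1}$$

This is the $\mathcal O(1/T)$ confidence of ROBAI, with the dependence on the unknown gap made explicit. The error bound that Zhang and Ying derive for EOCP-UG has this form with $q=2$.

**Safety Factor:** Fix $\varepsilon>0$. Our bounds involve a budget $n=n(T)$ with

$$L^{2/3}\le n\le L^{2-\varepsilon}.\tag{2}$$

Put $\rho=\rho_0=L/\sqrt n$, $\rho_j=\max\{1,\log\rho_{j-1}\}$ and $\rho_\infty=1$. The *safety factor* for $k$ revocations is

$$\zeta=\begin{cases}\sqrt{\rho_1},&k=1,\\ \sqrt{2\rho_k/3},&2\le k\le\infty.\end{cases}\tag{3}$$

We allow $k$ to depend on $T$. For every fixed finite $k$, we have $\zeta\to\infty$.

## 3 The Commit-Then-Audit Algorithm

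CTA picks a leader, estimates its mean, and sets a level slightly below the estimate. It pulls the other arms until their upper confidence bounds fall below that level, and then commits to the leader. The rewards received under the commitment serve as an audit of whether the leader's mean is above the level. If the audit fails, CTA revokes and tries again more cautiously.

**Parameters:** If $k$ exceeds the first index $j$ with $\rho_j=1$, replace $k$ by that index. For large $T$ this does not change $\zeta$. Set

$$l=L+2\log L,\qquad M=\lceil L\log L\rceil,\qquad I=\lceil\log_2(2l)\rceil,$$

$$V_0=\sqrt\rho\,\log L,\qquad V_j=\rho_j^{1/3}\ \ (0<j<k),\qquad V_k=1,\qquad n_j=\lceil nV_j\rceil.$$

Set $w_0=\sqrt{lM}/n_0$, and for $j\ge1$ set

$$z_j=4+\sqrt{2\log V_{j-1}},\qquad w_j=z_j/\sqrt{n_j},\qquad m_j=\lceil z_j^2n_j\rceil.$$

**Algorithm 1: CTA with budget $n$ and $k$ revocations**

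1. **Pilot.** Pull each arm $\lceil\log^2L\rceil$ times, and let $b$ be the empirically best arm. Discard these samples.
2. **Stages.** For $j=k,k-1,\dots,0$:
   - **Estimate.** Pull $b$ another $n_j$ times. Let $x_j$ be the mean of these rewards, and put $u_j=x_j-w_j$.
   - **Explore.** For $a\ne b$, let $\bar r_{a,s}$ be the mean of the first $s$ rewards of $a$ after the pilot. These rewards are kept across stages. Pull $a$ until $\bar r_{a,s}+\sqrt{2l/s}\le u_j$ for some $s$ observed so far. If no $s\le M$ qualifies, go to Step 3.
   - **Commit** to $b$. If $j=0$, keep this commitment to the end.
   - **Audit.** For $i=0,\dots,I$, compute the mean of the next $4^im_j$ rewards. If it is below $u_j+2^{-i/2}/\sqrt{m_j}$, revoke and start stage $j-1$. If all batches pass, keep the commitment to the end.
3. **Fallback.** Pull all arms in turn, using fresh samples and intervals of radius $\sqrt{6L/s}$ around the empirical means after $s$ cycles. Commit as soon as one interval lies above all the others. If this has not happened after round $T-1$, commit to any arm.

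The index $j$ is the number of revocations left. No parameter depends on the gaps.

## 4 Main Results

### 4.1 Performance of CTA

**Theorem 1.** *Let $n$ satisfy (2) and let $1\le k\le\infty$. For all large $T$, CTA errs with probability at most $1/T$ on every instance with $\Delta_{\min}\ge\sqrt{200AL/T}$. In particular, it is reliable. Moreover, uniformly over instances with $\Delta_{\min}$ bounded away from zero,*

$$\mathsf{Vio}_{\boldsymbol\mu}\le(1+o(1))(\zeta+C)\frac{HL}{\sqrt n},\qquad \mathsf{Del}_{\boldsymbol\mu}\le\Big(1+\frac C\zeta\Big)n+(1+o(1))(\zeta+C)\frac{GL}{\sqrt n},$$

*and for large $T$ the probability that CTA ever revokes is at most $e^{-\zeta^2/2}$.*

**Proof Roadmap:** Bringing the upper confidence bound of arm $a$ down to $\mu_{a^*}-w$ takes about $2L/(\Delta_a-w)^2$ pulls. A small margin $w$ therefore costs about $HLw$ in regret. The first stage uses $w\approx\zeta/\sqrt n$. Later stages are more expensive, but each margin is chosen so that the next stage is reached rarely enough to offset its cost. The proof is in Appendix B.

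### 4.2 Fundamental Limits with Revocations

**Theorem 2.** *Let $\boldsymbol\mu^\circ\in(0,1)^A$ have a unique best arm, and evaluate $H$ and $G$ at $\boldsymbol\mu^\circ$. Let $\mathcal U$ be any neighborhood of $\boldsymbol\mu^\circ$ in the set of instances. Every reliable algorithm with $1\le k\le\infty$ revocations satisfies the following for large $T$.*

*(a) Let $n$ satisfy (2). If $\sup_{\mathcal U}\mathsf{Del}_{\boldsymbol\mu}\le n$, then $\sup_{\mathcal U}\mathsf{Vio}_{\boldsymbol\mu}\ge HL/(9\sqrt n)$. If also $\zeta\to\infty$, then*

$$\sup_{\mathcal U}\mathsf{Vio}_{\boldsymbol\mu}\ge(1-o(1))\,\zeta\,\frac{HL}{\sqrt n}.$$

*(b) Whatever the regret, $\sup_{\mathcal U}\mathsf{Del}_{\boldsymbol\mu}\ge(GL)^{2/3}/3$. If the factor $\zeta$ computed for $n=(GL)^{2/3}$ tends to infinity, then*

$$\sup_{\mathcal U}\mathsf{Del}_{\boldsymbol\mu}\ge(3-o(1))\Big(\frac{\zeta GL}2\Big)^{2/3}.$$

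**Proof Roadmap:** We put a narrow Gaussian prior on the mean of the best arm. At a commitment, the samples of a suboptimal arm show that its mean is below some level $U$, and no lower. If the best mean is well above $U$, that arm has been explored too much. If it is below $U$, reliability forces a revocation. This gives a recursion for a combined loss of time and regret: if $j-1$ revocations force a loss $v$, then $j$ revocations force a loss of about $3(\frac12\log v)^{1/3}$. An irrevocable commitment forces a loss $\rho^{1/2-o(1)}$. The exponents $1/2$ and $1/3$ produce the two cases of (3). The proof is in Appendix C.

### 4.3 Optimal Commitment Times

We say that the *optimal delay at $\boldsymbol\mu^\circ$* under a given constraint is $(1+o(1))f(T)$ if the following two statements hold.

- For every neighborhood $\mathcal U$, every reliable algorithm that meets the constraint on $\mathcal U$ has $\sup_{\mathcal U}\mathsf{Del}_{\boldsymbol\mu}\ge(1-o(1))f(T)$.
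- For every $\eta>0$, there are a neighborhood $\mathcal U$ and a reliable algorithm that, for large $T$, meets the constraint on $\mathcal U$ and has $\sup_{\mathcal U}\mathsf{Del}_{\boldsymbol\mu}\le(1+\eta)f(T)$.

We write $\Theta(f(T))$ if both statements hold up to absolute constants.

**Corollary 1.** *Fix $c\in(0,2/3)$ and require $\mathsf{Vio}_{\boldsymbol\mu}\le L^c$. The optimal delay at $\boldsymbol\mu^\circ$ is*

$$\begin{cases}(c+o(1))\,H^2L^{2-2c}\log L,&k=1,\\ (\tfrac23+o(1))\,H^2L^{2-2c}\log^{(k)}L,&k\ge2\text{ fixed},\\ \Theta(H^2L^{2-2c}),&k=\infty.\end{cases}$$

Consider $c=1/2$, the order of violation guaranteed by EOCP-UG. Irrevocable commitment then takes $\Omega(\log^{3/2}T)$ rounds. One revocation reduces this to order $\log T\log\log T$, and exploration itself can end after order $\log T$ rounds.

**Corollary 2.** *Without a regret constraint, the optimal delay at $\boldsymbol\mu^\circ$ is*

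$$(3+o(1))\Big(\frac{G^2L^2\log^{(k)}L}6\Big)^{1/3}$$

*for each fixed $k\ge1$, and $\Theta((GL)^{2/3})$ for $k=\infty$. These delays are attained by algorithms that are regret optimal on every instance.*

**How Many Revocations Are Useful:** The factor $\zeta$ stays bounded exactly when $k\ge\log^*T-\mathcal O(1)$. By Theorems 1 and 2, this many revocations are necessary and sufficient to match the unlimited case up to a constant factor.

## 5 Conclusion

We determined the trade-off between regret and commitment time when a commitment can be revoked. The first-order conflict between the two objectives disappears with a single revocation. What remains is a lower-order trade-off, whose exact constant we found for every fixed number of revocations. For unlimited revocations, our bounds match only up to an absolute constant. That constant, and the extension to other reward families, remain open.

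## Appendix A: Related Works

### A.1 Regret and Best Arm Identification

The closest works are Zhang and Ying (2023) and Yang et al. (2026). The latter prove that a $\delta$-correct algorithm with optimal first-order regret needs $\omega(\log(1/\delta))$ rounds. They attain that regret in $o(\log(1/\delta)(\log\log(1/\delta))^2)$ rounds. Degenne et al. (2019) and Qin and Russo (2024) study first-order trade-offs between regret and the length of an experiment. In all of these works, the experiment ends at a stopping time and cannot resume.

### A.2 Explore-Then-Commit Algorithms

Garivier et al. (2016) show that uniform exploration followed by commitment loses a factor of two in regret. The DETC algorithm of Jin et al. (2021) removes this factor by estimating a leader's mean and then testing the other arms against the estimate. CTA takes this order of sampling from DETC. In DETC, the second exploration is part of every run and the last commitment is final. CTA instead checks its estimate after committing, and returns to exploration only if the check fails.

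### A.3 Decisions That Can Be Revised

Bounding the number of changes of mind goes back to Putnam (1965). Katz-Samuels and Jamieson (2020) distinguish finding a good arm from verifying it. Their criterion concerns the recommended arm, and leaves the sampling free to continue. Choosing a Gaussian safety margin against the cost of one more stage is a familiar device in multistage testing (Lorden, 1983; Bartroff, 2007). The change of measure in Appendix C is that of Lai and Robbins (1985).

## Appendix B: Proof of Theorem 1

Let arm 1 be the best arm, and let $T$ be large. Given the pilot, we generate in advance independent reward sequences for each arm $a\ne b$, each estimate, each audit batch and the fallback. Thus $x_j$, $u_j$ and the audit outcomes are defined whether or not stage $j$ is reached. We repeatedly use $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

We first record some bounds on the parameters. By (2), $L^{\varepsilon/2}\le\rho\le L^{2/3}$ and $nV_0=n^{3/4}L^{1/2}\log L\ge L\log L$. Also $\log V_{j-1}\le\rho_j$, so $z_j\le6\sqrt{\rho_j}$. It follows that

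$$\zeta\le z_k\le\zeta+5,\qquad w_j\le\frac{6V_j}{\sqrt n}\quad(0\le j<k),\qquad\max_{0\le j\le k}w_j\le\frac2{\sqrt{\log L}}.\tag{4}$$

There are $\mathcal O(\log^*L)$ stages. The pilot, estimates, explorations and audits together take at most $L^5$ rounds on every path.

### B.1 Two Lemmas

**Lemma 1.** *Let $S_s=Z_1+\dots+Z_s$ be a standard Gaussian random walk, and let $d\in(0,1]$. Let $\nu(d)$ be the first $s\ge1$ with $S_s+\sqrt{2ls}\le ds$, truncated at $M$. Then*

$$\mathbb E\nu(d)\le\frac{2l}{d^2}+\frac{2+2\sqrt{2\log(2M)}}d.$$

*Proof.* Write $\nu=\nu(d)$. We have $d(\nu-1)\le S_{\nu-1}+\sqrt{2l(\nu-1)}$, including when $\nu=1$. Since $\sqrt{2l\nu}\le l/d+d\nu/2$, this gives

$$d\nu/2\le l/d+1+S_\nu+\max_{s\le M}|Z_s|.$$

Take expectations, using $\mathbb ES_\nu=0$ and $\mathbb E\max_{s\le M}|Z_s|\le\sqrt{2\log(2M)}$. ∎

**Lemma 2.** *For $j\ge1$, let $R_j$ be the event that the audit of stage $j$ fails, and let $Q_j$ be the length of that audit. Given the pilot,*

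$$\mathbb P(R_j)\le\frac{e^{-2(z_j-4)}}{2V_{j-1}},\qquad\mathbb E[Q_j\mathbf 1_{R_j}]\le\frac{Cn_j}{z_j}.$$

*Proof.* Write $x_j=\mu_b+Z/\sqrt{n_j}$, and write the mean of batch $i$ as $\mu_b+2^{-i}Z_i/\sqrt{m_j}$. The variables $Z,Z_0,Z_1,\dots$ are independent standard normals. Batch $i$ fails exactly when

$$\frac{2^{-i}Z_i}{\sqrt{m_j}}<\frac{Z-z_j}{\sqrt{n_j}}+\frac{2^{-i/2}}{\sqrt{m_j}}.$$

If $Z\le z_j-2$, the right side is at most $-1/\sqrt{n_j}$, so failure requires $Z_i<-2^iz_j$. As $z_j\ge4$,

$$\mathbb P(R_j)\le e^{-(z_j-2)^2/2}+\sum_{i\ge0}e^{-4^iz_j^2/2}\le2e^{-(z_j-2)^2/2}.$$

The first claim follows from $(z_j-2)^2/2=2+2(z_j-4)+\log V_{j-1}$.

If the first failure is at batch $i\ge1$, then batch $i-1$ passed. Subtracting the two inequalities gives $2Z_{i-1}-Z_i>(\sqrt2-1)2^{i/2}$, which has probability at most $e^{-2^i/60}$. So, for every $i\ge0$, the first failure is at $i$ with probability at most

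$$\min\{\mathbb P(R_j),\,2e^{-2^i/60}\}\le\sqrt{2\mathbb P(R_j)}\,e^{-2^i/120}.$$

In that case $Q_j\le4^{i+1}m_j$. Summing over $i$ gives

$$\mathbb E[Q_j\mathbf 1_{R_j}]\le Cm_j\sqrt{\mathbb P(R_j)}\le Cn_jz_j^2e^{-z_j}\le Cn_j/z_j.\qquad∎$$

### B.2 Bounding the Error Probability

All fallback intervals contain their means, except with probability $2A/T^2$. When they do, the fallback selects arm 1 within $97AL/\Delta_{\min}^2$ rounds. This is at most $T/2$ if $\Delta_{\min}\ge\sqrt{200AL/T}$.

Any other error requires $b\ne1$ and a commitment in Step 2 that is never revoked. Condition on such a pilot, and let $j$ be the stage of that commitment. There are three cases.

- **$j\ge1$ and $\mu_b\le u_j$.** Batch $I$ then passes with probability at most $e^{-2^I/2}\le e^{-l}$. Over all $j$, this case has probability at most $ke^{-l}$.
- **$j\ge1$ and $\mu_b>u_j$.** Then $\bar r_{1,s}+\sqrt{2l/s}<\mu_1$ for some $s\le M$. This has probability at most $Me^{-l}$.
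- **$j=0$.** Then, for some $s\le M$,
$$x_0-\bar r_{1,s}\ge\sqrt{2l/s}+w_0\ge\sqrt{2l(1/s+1/n_0)},$$
where we used $\sqrt{1+x}\le1+x/2$. For fixed $s$, the left side is Gaussian with negative mean and variance $1/s+1/n_0$. So this case has probability at most $Me^{-l}$.

The total error probability is at most $(2M+k)/(L^2T)+2A/T^2\le1/T$.

### B.3 Bounding the Violation and the Delay

Now assume that $\Delta_{\min}$ is bounded away from zero. Call an event *negligible* if its probability is smaller than every fixed power of $1/L$.

The event $b\ne1$ is negligible. By (4), so is the event that $b=1$ and $\mu_1-u_j>3/\sqrt{\log L}$ for some $j$. Outside these two events, the fallback requires $\bar r_{a,M}>\mu_a+\Delta_a/2$ for some $a\ne1$, which is also negligible.

The fallback has conditional expected length $\mathcal O(L)$, and the other steps take at most $L^5$ rounds. A wrong final commitment contributes at most $T\,\mathbb P(\hat a\ne1)\le1$ expected pulls. All these exceptional cases therefore add only $\mathcal O(1)$ to the expectations below. We condition on $b=1$.

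Stage $j$ is reached only on the event $E_j=\bigcap_{i>j}R_i$. The events $R_i$ are independent, and $E_j$ is independent of the leader's rewards in stage $j$. Since every $V_i\ge1$, Lemma 2 gives

$$\mathbb P(E_j)\,V_j\le2^{-(k-j)}e^{-2(z_k-4)}\qquad(j<k).\tag{5}$$

**Pulls of the best arm.** Before $T_{\rm c}$, and outside the pilot and the fallback, arm 1 is pulled only in estimates and in audits that fail. By Lemma 2, (4) and (5),

$$\mathbb EN_1(T_{\rm c})\le\Big(1+\frac C{z_k}\Big)n_k+C\sum_{j<k}\mathbb P(E_j)n_j+\mathcal O(\log^2L)\le\Big(1+\frac C\zeta\Big)n.\tag{6}$$

**Pulls of the other arms.** Let $D=\max_j\mathbf 1_{E_j}(\mu_1-u_j)^+$. By (4) and (5),

$$\mathbb ED\le\sum_{j=0}^k\mathbb P(E_j)\big(w_j+n_j^{-1/2}\big)\le\frac{\zeta+C}{\sqrt n}.$$

The variable $D$ is independent of the rewards of any arm $a\ne1$. When $D\le3/\sqrt{\log L}$, Step 2 pulls arm $a$ at most $\nu(\Delta_a-D)$ times, where $\nu$ is defined from the centered rewards of that arm. On this range,

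$$(\Delta_a-D)^{-2}\le\Delta_a^{-2}+(2+o(1))D\Delta_a^{-3}.$$

Lemma 1, together with $\log^2L=o(\rho)$, now gives

$$\mathbb EN_a(T)\le\frac{2L}{\Delta_a^2}+(1+o(1))(\zeta+C)\frac{4L}{\Delta_a^3\sqrt n}.\tag{7}$$

Multiplying (7) by $\Delta_a$ and summing bounds the violation. Adding (6) to the sum of (7) over $a\ne1$ bounds the delay.

Finally, a revocation requires either $b\ne1$ or the event $R_k$. By Lemma 2 and (3), $\mathbb P(R_k)\le1/(2V_{k-1})\le\frac34e^{-\zeta^2/2}$. Since $e^{-\zeta^2/2}\ge1/L$ and $b\ne1$ is negligible, the last claim of the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Let arm 1 be best in $\boldsymbol\mu^\circ$, and let $\Delta_a$ denote the gaps of $\boldsymbol\mu^\circ$. Let $\boldsymbol\mu^\theta$ be $\boldsymbol\mu^\circ$ with its first coordinate replaced by $\theta$, and write $\mathbb P_\theta$ and $\mathbb E_\theta$ for this instance. Put

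$$p=\sqrt L,\qquad r=(\log L)^{-1/3},\qquad J=[\mu_1^\circ-r,\mu_1^\circ+r],\qquad J'=[\mu_1^\circ-r/2,\mu_1^\circ+r/2].$$

For large $T$, we have $\boldsymbol\mu^\theta\in\mathcal U$ for all $\theta\in J$. Give $\theta$ the prior $\pi=\mathcal N(\mu_1^\circ,1/p)$, and write $\mathbb P$ and $\mathbb E$ for the joint law. The algorithm can be run for any real $\theta$, but we use its guarantees only for $\theta\in J$. Define

$$e_a(\theta)=\mathbb E_\theta N_a(T)-\frac{2L}{(\theta-\mu_a^\circ)^2},\qquad\bar e_a=\int_Je_a\,d\pi,\qquad\bar N=\int_J\mathbb E_\theta N_1(T_{\rm c})\,d\pi.$$

The theorem follows from a statement about one suboptimal arm.

**Proposition 1.** *Let $n$ satisfy (2), let $n/\log L\le m\le4n$, and let $a\ne1$. For a reliable algorithm, $e_a(\theta)\ge-\mathcal O(\log L)$ uniformly on $J$. Moreover, for large $T$,*

$$\frac{\bar N}m+\frac{\Delta_a^3\sqrt m}{4L}\,\bar e_a\ \ge\ \begin{cases}1/2,&\text{for every }k,\\ (3-o(1))(\zeta/2)^{2/3},&\text{if }\zeta\to\infty.\end{cases}\tag{8}$$

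We prove it in Sections C.1–C.4, with $a$ fixed and $\Delta=\Delta_a$.

### C.1 The Certified Level

For $\theta\in J$, let $\boldsymbol\lambda^\theta$ be $\boldsymbol\mu^\theta$ with the mean of arm $a$ raised to $\theta+1/L$. Its best arm is $a$, and its smallest gap is $1/L$. Put $d=d(\theta)=\theta+1/L-\mu_a^\circ$, so that $d=\Delta+o(1)$ uniformly on $J$.

Let $W_t$ be the sum of the centered rewards of arm $a$ up to round $t$. The log-likelihood ratio of $\boldsymbol\mu^\theta$ against $\boldsymbol\lambda^\theta$ on $\mathcal F_t$ is

$$\Lambda_t(\theta)=N_a(t)d^2/2-dW_t.$$

With $L'=L-(q+2)\log L$, define

$$Y_t(\theta)=\frac2d\big(\Lambda_t(\theta)-L'\big)=N_a(t)d-2W_t-\frac{2L'}d.$$

Under $\mathbb P_\theta$, both $Y_t(\theta)$ and $Y_t(\theta)^+$ are submartingales. By a change of measure and (1),

$$\mathbb E_\theta\big[\mathbf 1_{\hat a=1}e^{L'-\Lambda_T(\theta)}\big]=e^{L'}\,\mathbb P_{\boldsymbol\lambda^\theta}(\hat a=1)\le C_0L^{-2}.\tag{9}$$

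We claim that $\mathbb E_\theta(L'-\Lambda_T)^+=o(1)$. On $\{\hat a=1\}$, this follows from (9) and $x^+\le e^x$. The event $\{\hat a\ne1\}$ has probability $\mathcal O(1/T)$. There we use $(L'-\Lambda_T)^+\le2L+e^{-L-\Lambda_T}$ and $\mathbb E_\theta e^{-\Lambda_T}=1$. This proves the claim.

Since $\mathbb E_\theta W_T=0$, we obtain, uniformly on $J$,

$$\mathbb E_\theta Y_T(\theta)^+=d\Big(\mathbb E_\theta N_a(T)-\frac{2L'}{d^2}\Big)+o(1)=d\,\big(e_a(\theta)+\mathcal O(\log L)\big).\tag{10}$$

In particular, $e_a(\theta)\ge-\mathcal O(\log L)$.

The function $\theta\mapsto Y_t(\theta)$ is $\mathcal F_t$-measurable and has derivative $N_a(t)+2L'/d^2>0$. Define the *certified level*

$$U_t=\min\{\theta\in J:Y_t(\theta)\ge0\},$$

with $U_t=\max J$ if the set is empty. Call time $t$ *irregular* if $N_a(t)\le2L/\Delta^2$ and $|W_t|>L^{2/3}$, and *regular* otherwise. By the maximal inequality for Gaussian random walks, an irregular time exists with probability at most $2e^{-\Delta^2L^{1/3}/4}$.

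**Lemma 3.** *There is a deterministic $h=(1-o(1))4L/\Delta^2$ such that, for all $t$ and all $\theta\in J$:*

*(i) if $\theta<U_t$, then $L'-\Lambda_t(\theta)\ge L(U_t-\theta)/2$;*

*(ii) if $t$ is regular, then $Y_t(\theta)^+\ge h(\theta-U_t)^+$.*

*Proof.* In (i), $U_t>\min J$, so $Y_t(U_t)\le0$. The derivative of $Y_t$ is at least $(1-o(1))2L/\Delta^2$ on $J$. Hence

$$L'-\Lambda_t(\theta)=-\frac d2Y_t(\theta)\ge(1-o(1))\frac L\Delta(U_t-\theta),$$

and the claim follows because $\Delta<1$.

In (ii), we may assume $\theta>U_t$, so that $Y_t(U_t)\ge0$. Together with regularity, this forces $N_a(t)\ge(1-o(1))2L/\Delta^2$. The derivative of $Y_t$ is then at least $(1-o(1))4L/\Delta^2$ on $J$. ∎

### C.2 The Loss

Let $B$ be the event that $\theta\notin J'$, or $\hat a\ne1$, or some time is irregular. Define the nonnegative loss

$$X=\mathbf 1_{\theta\in J}\left[\frac{N_1(T_{\rm c})+p}m+\frac{\sqrt m}h\,Y_T(\theta)^++L\,\mathbf 1_{\hat a=1}e^{L'-\Lambda_T(\theta)}\right]+L\,\mathbf 1_B.$$

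We have $L\,\mathbb P(B)=o(1)$, $p/m=o(1)$ and $\sqrt m\log L=o(L)$. Therefore (9) and (10) give

$$\mathbb EX\le(1+o(1))\left(\frac{\bar N}m+\frac{\Delta^3\sqrt m}{4L}\,\bar e_a\right)+o(1).\tag{11}$$

It remains to bound $\mathbb EX$ from below.

Only the rewards of arm 1 carry information about $\theta$. Its posterior at a stopping time $\sigma$ is therefore Gaussian, with some mean $\hat\theta$ and with precision $N_1(\sigma)+p$. Put

$$\tau=\frac{N_1(\sigma)+p}m,\qquad y=\sqrt m\,(\hat\theta-U_\sigma).$$

Given $\mathcal F_\sigma$, the variable $\sqrt m(\theta-U_\sigma)$ is distributed as $y+Z/\sqrt\tau$, where $Z$ is standard normal.

### C.3 Any Number of Revocations

Let $\sigma$ be the first time at which $N_1(\sigma)+p\ge m$, or $T$ if there is none. Then $\tau\le1+1/m$. We claim that

$$X\ge\min\{1,\sqrt m\,|\theta-U_\sigma|\}.$$

This is clear on $B$, so assume that $B$ does not occur.

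- If $T_{\rm c}>\sigma$, then $\sigma<T$, and the first term of $X$ is at least 1.
- If $T_{\rm c}\le\sigma$, then arm $a$ is not pulled after $\sigma$, so $Y_T=Y_\sigma$ and $\Lambda_T=\Lambda_\sigma$. For $\theta\ge U_\sigma$, the claim follows from Lemma 3(ii). For $\theta<U_\sigma$, Lemma 3(i) gives $X\ge L$.

The density of $y+Z/\sqrt\tau$ is at most $\sqrt{\tau/(2\pi)}$. Hence, for large $T$,

$$\mathbb E[X\mid\mathcal F_\sigma]\ge\int_0^1\Big(1-2x\sqrt{\frac\tau{2\pi}}\Big)dx=1-\sqrt{\frac\tau{2\pi}}\ge0.6.$$

Together with (11), this proves the first case of (8).

### C.4 Induction on the Number of Revocations

Now assume $\zeta\to\infty$, so that $k$ is finite for large $T$. Let $\sigma_j$ be the time of the commitment after which $j$ revocations remain, with $\sigma_j=\infty$ if that commitment is never made. These are stopping times, and $\sigma_k<T$ always. Say that $\mathsf P(j,v)$ holds if

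$$\mathbb E[X\mid\mathcal F_{\sigma_j}]\ge v\quad\text{almost surely on }\{\sigma_j<\infty\}.$$

At any commitment time $\sigma=\sigma_j$, we have

$$\mathbb E[X\mid\mathcal F_\sigma]\ge\mathbb E_Z\min\big\{L,\ \tau+(y+Z/\sqrt\tau)^+\big\}.\tag{12}$$

To see this, condition on $\theta$ as well. If $\theta\notin J$ or $\sigma$ is irregular, then $X\ge L$. Otherwise, the first term of $X$ is at least $\tau$, because $T_{\rm c}\ge\sigma$. The second term has conditional mean at least $\sqrt m(\theta-U_\sigma)^+$, by the submartingale property and Lemma 3(ii).

**Lemma 4 (no revocation left).** *For large $T$, $\mathsf P(0,v_0)$ holds with $v_0=\sqrt\rho/\log L$.*

*Proof.* Let $\sigma=\sigma_0$, and consider a history on which $\mathbb E[X\mid\mathcal F_\sigma]<v_0$. Note that $1\le v_0<L/2$.

The commitment is final. It must be to arm 1, since otherwise $X\ge L$. Thus $\Lambda_T=\Lambda_\sigma$. Also $\hat\theta\in J'$, since otherwise $\theta\notin J'$ has conditional probability at least $1/2$. Finally, restricting (12) to $Z\ge0$ gives $\tau+y^+<2v_0$.

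Consider the event

$$K=\{4v_0\le\sqrt m\,(\hat\theta-\theta)\le5v_0\}.$$

Since $p/m\le\tau<2v_0$, its conditional probability is at least

$$v_0\sqrt{\frac\tau{2\pi}}\,e^{-25\tau v_0^2/2}\ge\frac1L\,e^{-25v_0^3}.$$

By (2) and $m\ge n/\log L$, we have $5v_0/\sqrt m\le5/\sqrt{\log L}\le r/2$. So $\theta\in J$ on $K$. Also, $U_\sigma-\theta\ge2v_0/\sqrt m$ on $K$. Lemma 3(i) and $m\le4n$ now give

$$X\ge Le^{Lv_0/\sqrt m}\ge Le^{\rho v_0/2}\qquad\text{on }K.$$

As $v_0^2=\rho/\log^2L$, we conclude that

$$\mathbb E[X\mid\mathcal F_\sigma]\ge e^{v_0(\rho/2-25v_0^2)}\ge e^{v_0}>v_0,$$

which is a contradiction. ∎

**Lemma 5 (one more revocation).** *There are an absolute constant $\bar v$ and a fixed function $f$, with $f(v)^3\sim\frac{27}2\log v$ as $v\to\infty$, such that the following holds. If $1\le j\le k$ and $\bar v\le v\le L$, then $\mathsf P(j-1,v)$ implies $\mathsf P(j,f(v))$.*

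*Proof.* Let $\sigma=\sigma_j$. This commitment is revoked exactly when $\sigma_{j-1}<\infty$, because the agent must be committed in round $T$.

If it is not revoked and $\theta<U_\sigma$, then $X\ge L$. Indeed, either $B$ occurs, or $\hat a=1$, $\Lambda_T=\Lambda_\sigma$ and Lemma 3(i) applies. If it is revoked, we apply $\mathsf P(j-1,v)$ at time $\sigma_{j-1}$. By the tower property,

$$\begin{aligned}\mathbb E[X\mid\mathcal F_\sigma]&\ge v\,\mathbb P(\sigma_{j-1}<\infty\mid\mathcal F_\sigma)+L\,\mathbb P(\sigma_{j-1}=\infty,\ \theta<U_\sigma\mid\mathcal F_\sigma)\\&\ge v\,\mathbb P(\theta<U_\sigma\mid\mathcal F_\sigma)=v\,\Phi(-y\sqrt\tau).\end{aligned}\tag{13}$$

Define $z$ by $\Phi(-z)=(\log v)/v$, so that $z^2\sim2\log v$. If $y\sqrt\tau\le z$, then (13) is at least $\log v$.

If instead $y\sqrt\tau>z$, then on the event $Z\ge-\sqrt z$ we have

$$\tau+(y+Z/\sqrt\tau)^+\ge\tau+\frac{z-\sqrt z}{\sqrt\tau}\ge3\Big(\frac{z-\sqrt z}2\Big)^{2/3},$$

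by minimizing over $\tau>0$. For large $v$, the right side is at most $v\le L$. By (12), the lemma therefore holds with

$$f(v)=\min\Big\{\log v,\ 3\,\Phi(\sqrt z)\Big(\frac{z-\sqrt z}2\Big)^{2/3}\Big\}.\qquad∎$$

**Completing the proof of Proposition 1.** For $k=1$, Lemmas 4 and 5 give $\mathbb EX\ge f(v_0)$, where

$$f(v_0)^3\sim\tfrac{27}4\log\rho=\tfrac{27}4\zeta^2.$$

Now let $k\ge2$. Since $\rho_k\to\infty$, all of $\rho_0\ge\dots\ge\rho_k$ are large, and $\rho_j=\log\rho_{j-1}$. Uniformly in $1\le j\le k$,

$$f(\rho_{j-1}^{1/3})^3=\big(\tfrac92+o(1)\big)\rho_j\ge\rho_j.$$

Lemma 4 gives $\mathsf P(0,\rho_0^{1/3})$, because $v_0\ge\rho^{1/3}$. By Lemma 5 and induction, $\mathsf P(j,\rho_j^{1/3})$ holds for all $j<k$. One more application of Lemma 5 gives

$$(\mathbb EX)^3\ge\big(\tfrac92-o(1)\big)\rho_k=\big(\tfrac{27}4-o(1)\big)\zeta^2.$$

In both cases $\mathbb EX\ge(3-o(1))(\zeta/2)^{2/3}$. Together with (11), this proves the second case of (8). ∎

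### C.5 From Proposition 1 to Theorem 2

For $\theta\in J$ and $a\ne1$, reliability gives $0\le\mathbb E_\theta[N_a(T)-N_a(T_{\rm c})]\le T\,\mathbb P_\theta(\hat a\ne1)=\mathcal O(1)$. Hence

$$\mathsf{Del}_{\boldsymbol\mu^\theta}=\mathbb E_\theta N_1(T_{\rm c})+\sum_{a\ne1}e_a(\theta)+\mathcal O(1),\qquad\mathsf{Vio}_{\boldsymbol\mu^\theta}=\sum_{a\ne1}(\theta-\mu_a^\circ)\,e_a(\theta).\tag{14}$$

**Part (a).** Recall that $e_a\ge-\mathcal O(\log L)$ on $J$. The delay constraint and (14) therefore imply $\bar N\le(1+o(1))n$, and

$$\int_J\mathsf{Vio}_{\boldsymbol\mu^\theta}\,d\pi\ge\sum_{a\ne1}(\Delta_a-r)\,\bar e_a-\mathcal O(\log L).\tag{15}$$

Taking $m=4n$ in the first case of (8) gives

$$\bar e_a\ge\Big(\frac18-o(1)\Big)\frac{4L}{\Delta_a^3\sqrt n}.$$

If $\zeta\to\infty$, take $m=n(2/\zeta)^{2/3}$ instead. This value is admissible because $\zeta^2\le\log L$. Then $\bar N/m\le(1+o(1))(\zeta/2)^{2/3}$, and the second case of (8) gives

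$$\bar e_a\ge(2-o(1))\Big(\frac\zeta2\Big)^{2/3}\frac{4L}{\Delta_a^3\sqrt m}=(1-o(1))\,\zeta\,\frac{4L}{\Delta_a^3\sqrt n}.$$

Substitute either bound into (15). The resulting integral is positive and $\pi(J)\le1$, so the supremum over $\mathcal U$ is at least this integral.

**Part (b).** Take $m=n=(GL)^{2/3}$, which satisfies (2) because $G\ge4$. Let $v$ be the right side of (8). Multiply (8) by $4L/(\Delta_a^3\sqrt m)$ and sum over $a\ne1$. Since $GL=m^{3/2}$, this gives

$$\bar N+\sum_{a\ne1}\bar e_a\ge vm.$$

By (14), $\sup_{\mathcal U}\mathsf{Del}_{\boldsymbol\mu}\ge vm-\mathcal O(1)$, which proves both claims. ∎

## Appendix D: Proofs of the Corollaries

For fixed $k\ge2$, every $n$ satisfying (2) gives $\zeta^2\sim\frac23\log^{(k)}L$. For $k=1$ and $n=L^{2-2c+o(1)}$, we have $\zeta^2\sim c\log L$.

**Proof of Corollary 1.** Let $k$ be fixed and finite, and let $n^*$ be the claimed delay without its $o(1)$ term. If $n$ is a constant multiple of $n^*$, then

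$$\zeta HL/\sqrt n\sim L^c\sqrt{n^*/n}.$$

By Theorem 2(a), a delay of at most $(1-\eta)n^*$ throughout $\mathcal U$ forces a violation larger than $L^c$ somewhere in $\mathcal U$.

Conversely, run CTA with $n=(1+\eta/2)n^*$. By Theorem 1 and the continuity of $H$, its violation is eventually at most $L^c$ on a small neighborhood of $\boldsymbol\mu^\circ$. Its delay there is at most $(1+o(1))n+\mathcal O(L^c)$, and $L^c=o(n)$ because $c<2/3$.

For $k=\infty$, use $n=H^2L^{2-2c}/100$ in Theorem 2(a), and a large absolute multiple of $H^2L^{2-2c}$ in Theorem 1. ∎

**Proof of Corollary 2.** When $n=L^{2/3+o(1)}$, we have $\zeta^2\sim\frac23\log^{(k)}L$ for every fixed $k\ge1$. The lower bounds are therefore those of Theorem 2(b).

For the upper bound with fixed $k$, run CTA with $n=(G^2L^2\log^{(k)}L/6)^{1/3}$. Then $\zeta GL/\sqrt n\sim2n$, so Theorem 1 bounds the delay at $\boldsymbol\mu^\circ$ by $(3+o(1))n$. The bound on a small neighborhood follows from the continuity of $G$. For $k=\infty$, take $n=(GL)^{2/3}$.

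In both cases, Theorem 1 bounds the violation by $L^{2/3+o(1)}$ on every fixed instance. These algorithms are therefore regret optimal. ∎
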